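\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{[\![#1]\!]}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fb}{\mathfrak{b}}
\allowdisplaybreaks

\title{Hamilton-Jacobi-Bellman equations of integrator chains\\
with controls in a normalized cube are polynomially tractable\\
if and only if the Kalman index is bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

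\begin{document}\sloppy
\maketitle

\begin{abstract}
We study the cost of approximating the value, at one point, of a stochastic control problem for $m$ chains of $r$ integrators. Noise and control act on the first integrator of each chain, and the input is a measurable terminal reward bounded by one. Let the controls lie in the cube inscribed in the Euclidean unit ball. We prove that for every $r$ there is a randomized algorithm whose cost is polynomial in the dimension and the reciprocal accuracy, and that for large $r$ the best possible degree lies between constant multiples of $\sqrt r$ and $r$. For $1$-Lipschitz rewards the degree is still at least a multiple of $\log r$. Hence no algorithm has polynomial cost uniformly in $r$. If the cube is replaced by the unit ball, then the degree stays bounded. The upper bound of order $r$ extends to linear systems which satisfy a quantitative Kalman condition of index $r$ and to convex, Euclidean-Lipschitz Hamiltonians, provided that the constants in these assumptions are bounded in the dimension.
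\end{abstract}

\tableofcontents

\section{Introduction}

Control problems with many agents lead to Hamilton-Jacobi-Bellman (HJB) equations in high dimensions. In mechanical models these equations are degenerate, since forces and noise act on velocities and reach positions only through integration. For a linear system the number of layers of this kind is its Kalman (or controllability) index. This article shows that the Kalman index can decide whether the curse of dimensionality can be overcome. By overcoming it we mean polynomial tractability, that is, a cost bound which is polynomial in the dimension and in the reciprocal accuracy.

Our model problem is the following. Let $m,r\in\N$, let $d=mr$, and let $W$ be an $m$-dimensional standard Brownian motion. The state $(X^{(1)},\ldots,X^{(r)})\in(\R^m)^r=\R^d$ starts at zero and follows
\begin{equation}\label{eq:chain}
dX^{(1)}_t=C_t\,dt+dW_t,\qquad dX^{(j)}_t=X^{(j-1)}_t\,dt,\quad j\in\{2,\ldots,r\}.
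\end{equation}
The control $C$ takes values in a set $K\subseteq\R^m$ and is chosen to maximize $\E[g(X_1)]$. This system has Kalman index $r$, and its HJB equation is
\begin{equation}\label{eq:HJB}
\tfrac{\partial u}{\partial t}+\tfrac12\Delta_{x^{(1)}}u+\sum_{j=2}^r\langle x^{(j-1)},\nabla_{x^{(j)}}u\rangle+\sup_{c\in K}\langle c,\nabla_{x^{(1)}}u\rangle=0,\qquad u(1,\cdot)=g.
\end{equation}
For $r=1$ this is a semilinear heat equation and for $r=2$ it is a kinetic equation. We compare the Euclidean unit ball $K_m^{\circ}$ with the inscribed cube $K_m^{\square}=[-m^{-1/2},m^{-1/2}]^m$, in which every agent has its own constraint. The corresponding nonlinearities are $\|z\|=(\sum_i z_i^2)^{1/2}$ and $m^{-1/2}\sum_i|z_i|$. Both are convex and $1$-Lipschitz in the Euclidean norm.

Multilevel Picard (MLP) approximations have polynomial cost for semilinear heat equations with Lipschitz nonlinearities which do not involve the gradient \cite{EHJK,HJKNW}. They also do so for gradient-dependent nonlinearities under a Lipschitz condition of maximum-norm type and for nondegenerate noise \cite{HJK,NW,NNW}. Hutzenthaler and Nguyen \cite{HN} showed that this condition matters. For a heat equation whose nonlinearity is a Euclidean seminorm, the error of the $n$-th MLP approximation grows at least like $d^{n/2}$. Their theorem concerns one method and leaves open whether the control problem itself is hard. Recently Beretti et al.\ \cite[Theorem~1.1]{RLP} obtained cost $O(d^2\eps^{-7})$ for semilinear heat equations in which both the nonlinearity and its gradient are Lipschitz in the Euclidean norm. None of these theorems covers \eqref{eq:HJB} with $r\geq2$.

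We determine for which sets of indices $r$ the problem \eqref{eq:HJB} with the cube is polynomially tractable. The negative part of the answer holds for all randomized algorithms. It holds although the equation is explicit, autonomous, and hypoelliptic, and although its Picard iterations converge at a dimension-free rate (cf.\ \cite{HKN}). Degeneracy alone does not explain the obstruction, since for Lipschitz rewards it disappears when the cube is enlarged to the ball.

An \emph{algorithm} may adaptively evaluate the input functions at points, draw scalar normal and uniform random variables, and perform arithmetic operations, comparisons, roundings, and evaluations of elementary functions on real numbers. Each of these operations has unit cost.

\begin{theorem}\label{thm:intro}
For every $d\in\N$ let $\mathcal B_d$ be the set of measurable functions $g\colon\R^d\to[-1,1]$ and let $\mathcal L_d\subseteq\mathcal B_d$ be the subset of functions which are $1$-Lipschitz in the Euclidean norm. For all $m,r\in\N$, $*\in\{\square,\circ\}$, $g\in\mathcal B_{mr}$ let $X$ solve \eqref{eq:chain} with $C=0$, $X_0=0$ and let
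\begin{equation}\label{eq:value}
V^*_{m,r}(g)=\sup_C\,\E\Big[g(X_1)\exp\Big(\textstyle\int_0^1\langle C_t,dW_t\rangle-\frac12\int_0^1\|C_t\|^2\,dt\Big)\Big],
\end{equation}
where $C$ runs through the $K_m^*$-valued processes which are progressively measurable for the augmented filtration of $W$. For $\mathcal G\in\{\mathcal B,\mathcal L\}$, $\eps\in(0,1)$ let $\comp^*_{\mathcal G}(m,r,\eps)$ be the infimum of the worst-case expected costs of all algorithms which approximate $V^*_{m,r}(g)$ with $L^2$-error at most $\eps$ for every $g\in\mathcal G_{mr}$, and let
\[
p^*_{\mathcal G}(r)=\inf\Big\{p\geq0\colon\sup_{m\in\N,\,\eps\in(0,1)}(\eps/m)^{p}\comp^*_{\mathcal G}(m,r,\eps)<\infty\Big\}.
\]
Then
\begin{enumerate}[i)]
\item\label{it:exp} for all $r\in\N$ we have
\[
\tfrac17\big\lfloor\sqrt{r/17}\big\rfloor\leq p^\square_{\mathcal B}(r)\leq222r
\qquad\text{and}\qquad
\tfrac1{25}\big(\lfloor\log_3r\rfloor-3\big)\leq p^\square_{\mathcal L}(r)\leq222r,
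\]
\item\label{it:iff} for $\mathcal G\in\{\mathcal B,\mathcal L\}$ a set $R\subseteq\N$ is finite if and only if there is $c\in[1,\infty)$ such that $\comp^\square_{\mathcal G}(m,r,\eps)\leq c(mr/\eps)^c$ for all $m\in\N$, $r\in R$, $\eps\in(0,1)$, and
\item\label{it:ball} there is $c\in[1,\infty)$ such that for all $m,r\in\N$, $\eps\in(0,1)$ we have
\[
p^\circ_{\mathcal B}(r)\leq c\qquad\text{and}\qquad\comp^\circ_{\mathcal L}(m,r,\eps)\leq c(mr/\eps)^c.
\]
\end{enumerate}
\end{theorem}

By Girsanov's theorem, \eqref{eq:value} is the value of the control problem in its weak formulation. Item~\ref{it:exp}) combines Theorem~\ref{thm:upper}, which treats general linear systems and convex Hamiltonians, with Corollary~\ref{cor:lower}, which counts only evaluations of $g$. Item~\ref{it:iff}) is immediate from item~\ref{it:exp}), and item~\ref{it:ball}) follows from Proposition~\ref{prop:ball}. The numerical constants are not optimized, and we do not determine the exact order of growth of $p^\square_{\mathcal B}$ or $p^\square_{\mathcal L}$.

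Several ideas in the proofs come from earlier work. We use the symmetry of the Hessian to turn the chain rule into a directional derivative; this is the gradient lift identity of \cite[(1.35)]{RLP}. We measure costs by a variant of Jacot's ``harder than Monte Carlo'' norm \cite{Jacot}. Freezing a perturbation at an earlier time and averaging over the remaining noise is familiar from regularization by noise \cite{Davie}. The hard rewards are modelled on recursive Fourier sampling \cite{BV}. Finally, the Kalman index is known to govern the difficulty of a different task, namely learning to control an unknown linear system \cite{Tsiamis}.

\section{Upper bounds for linear systems with convex nonlinearities}

Estimating a gradient with a Gaussian weight vector costs a factor $d$ in variance, and MLP approximations pay this factor in every Picard step. The chain rule avoids the factor but needs a smooth nonlinearity. In this section we smooth the nonlinearity at the scale of the current error, and we evaluate each Picard correction only at the spatial resolution which its size requires.

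We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum norm of a function. The letters $\xi,\zeta$ denote independent standard normal vectors, and $S_\eta\phi(x)=\E[\phi(x+\sqrt\eta\,\xi)]$ is the heat semigroup. Bessel's inequality gives for bounded measurable real-valued $\psi$ that
\begin{equation}\label{eq:bessel}
\|\E[\psi(\xi)\xi]\|\leq\|\psi\|_\infty\qquad\text{and}\qquad\|\E[\psi(\xi)(\xi\xi^T-I)]\|_F\leq\sqrt2\,\|\psi\|_\infty.
\end{equation}

\begin{setting}\label{s:upper}
Let $d,m,r\in\N$ with $m\leq d$, let $L\in[1,\infty)$, $x_0\in\R^d$, and let $A\in\R^{d\times d}$, $B\in\R^{d\times m}$ satisfy for all $p\in\R^d$ that
\begin{equation}\label{eq:kalman}
\max\{\|A\|,\|B\|\}\leq L\qquad\text{and}\qquad\|p\|^2\leq L^2\sum_{j=0}^{r-1}\|B^T(A^T)^jp\|^2.
\end{equation}
Let $g\colon\R^d\to[-1,1]$ and $f\colon[0,1]\times\R^d\times\R^m\to\R$ be measurable. Assume for all $t,x$ that $|f(t,x,0)|\leq1$ and that $f(t,x,\cdot)$ is convex and $L$-Lipschitz. For $\tau\in(0,1]$ let
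\[
G_\tau=\int_0^\tau e^{-sA}BB^Te^{-sA^T}ds\qquad\text{and}\qquad P_\tau\phi(x)=\E\big[\phi\big(e^{\tau A}(x+G_\tau^{1/2}\xi)\big)\big].
\]
Let $W$ be an $m$-dimensional standard Brownian motion, let $X_t=e^{tA}x_0+\int_0^te^{(t-s)A}B\,dW_s$, and let $(Y,Z)$ be the unique square integrable adapted solution (see \cite[Theorem~2.1]{EPQ}) of the backward stochastic differential equation (BSDE)
\begin{equation}\label{eq:bsde}
Y_t=g(X_1)+\int_t^1f(s,X_s,Z_s)\,ds-\int_t^1\langle Z_s,dW_s\rangle.
\end{equation}
\end{setting}

The system \eqref{eq:chain} satisfies \eqref{eq:kalman} with $L=1$. With $x_0=0$ and $f(t,x,z)=\sup_{c\in K_m^*}\langle c,z\rangle$ we then have $Y_0=V^*_{m,r}(g)$; see \cite[Section~3]{EPQ}.

We count costs in \emph{steps}. A step is one unit-cost operation, one draw of a normal vector, one sum, product, inversion, or Cholesky factorization of matrices of size at most $d$, or one evaluation of $e^{\tau A}$ or $G_\tau$. For \eqref{eq:chain} the entries of the last two matrices are explicit monomials in $\tau$, so that a step costs $O(d^3)$ operations.

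The next lemma is a dimension-free form of a classical estimate for controllability Gramians; cf.\ \cite{Seidman}.

\begin{lemma}\label{l:gram}
Assume Setting~\ref{s:upper}. Then there is $c$, depending only on $r$ and $L$, such that for all $\tau\in(0,1]$ we have $\tau^{2r-1}I\leq cG_\tau$ and $\tau BB^T\leq cG_\tau$. In particular, $\|B^T\nabla P_\tau\phi\|_\infty\leq\sqrt{c/\tau}\,\|\phi\|_\infty$ for all bounded measurable $\phi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:gram}]
Let $p\in\R^d$ and $\varphi(s)=B^Te^{-sA^T}p$, so that $p^TG_\tau p=\int_0^\tau\|\varphi\|^2ds$. Let $\pi$ be the Taylor polynomial of $\varphi$ at zero of degree $r-1$. We apply scaling and the equivalence of norms on real polynomials of degree less than $r$ to each coordinate of $\pi$. Together with \eqref{eq:kalman} this yields
\[
c\int_0^\tau\|\pi\|^2ds\geq\sum_{j=0}^{r-1}\tau^{2j+1}\|B^T(A^T)^jp\|^2\geq\max\big\{\tau\|B^Tp\|^2,\,L^{-2}\tau^{2r-1}\|p\|^2\big\}.
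\]
Moreover, $\int_0^\tau\|\varphi-\pi\|^2ds\leq c\tau^{2r+1}\|p\|^2$. This is at most $\frac14\int_0^\tau\|\pi\|^2ds$ if $\tau$ is below a threshold depending on $r,L$. The matrix inequalities follow for such $\tau$, and then for all $\tau$ because $G_\tau$ increases in $\tau$. They give $\|G_\tau^{-1/2}B\|^2\leq c/\tau$. Gaussian integration by parts and \eqref{eq:bessel} now prove the last claim.
\end{proof}

\begin{remark}[Removing the terminal singularity]\label{r:cut}
Assume Setting~\ref{s:upper}, let $\eps\in(0,1)$, $T=1-\eps^2$, and let $(Y',Z')$ solve \eqref{eq:bsde} with $f$ replaced by $\1_{[0,T]}f$. Linearization and Girsanov's theorem give $Y_0-Y_0'=\E[D\int_T^1f(s,X_s,Z_s)\,ds]$ for a density $D$ with $\E[D^2]\leq e^{L^2}$. It\^o's formula bounds $\E\int_0^1(\|Z_s\|^2+\|Z'_s\|^2)\,ds$ in terms of $L$. Hence
\begin{equation}\label{eq:cut}
|Y_0-Y_0'|\leq c\eps
\end{equation}
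with $c$ depending only on $L$. For bounded measurable $h\colon[0,T]\times\R^d\to\R$ and $s\in[0,T]$ let
\begin{gather*}
w_0(s,\cdot)=B^T\nabla P_{1-s}g,\qquad(\mathcal Kh)(s,\cdot)=\int_0^{T-s}B^T\nabla P_\tau h(s+\tau,\cdot)\,d\tau,\\
\mathcal I(h)=P_1g(x_0)+\int_0^TP_sh(s,\cdot)(x_0)\,ds.
\end{gather*}
Consider the BSDE with terminal value $g(X_1)$ and driver $\1_{[0,T]}(s)h(s,X_s)$. By It\^o's formula and the stochastic Fubini theorem, its initial value is $\mathcal I(h)$ and its second component on $[0,T]$ is $(w_0+\mathcal Kh)(s,X_s)$.
\end{remark}

For a vector-valued function $\phi$ on a set $E$ we write $\mc\phi\leq\Gamma$ if $\|\phi\|_\infty\leq\Gamma$ and if there is an algorithm which, given $x\in E$ and $\delta\in(0,\Gamma]$, approximates $\phi(x)$ with $L^2$-error at most $\delta$ in at most $(\Gamma/\delta)^3$ steps. For $\delta\geq\Gamma$ the approximation $0$ is accurate enough. On the right-hand side of an inequality $\mc\phi$ stands for any valid bound $\Gamma$. Every call of an algorithm uses fresh randomness. The following rules are analogues of those in \cite{Jacot}, and the third is the multilevel Monte Carlo method \cite{Heinrich,Giles}.

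\begin{lemma}\label{l:rules}
The following statements hold with a constant $c$ which depends only on the bounds hidden in $O(1)$.
\begin{enumerate}[i)]
\item\label{it:sum} We have $\mc{\phi\pm\psi}\leq c(\mc\phi+\mc\psi)$. If $\phi$ can be evaluated exactly in $O(1)$ steps, then $\mc\phi\leq c\|\phi\|_\infty$.
\item\label{it:comp} Let $\psi$ map $E$ into a given closed ball $K$ and let $\phi$ be defined on $E\times K$ and be $\kappa$-Lipschitz in its second argument. Then $\mc{\phi(\cdot,\psi(\cdot))}\leq c(\mc\phi+\kappa\mc\psi)$.
\item\label{it:mean} For every $x$ let $\pi_x$ be a random point and $\Theta_x$ a random matrix which can be jointly simulated in $O(1)$ steps and satisfy $\E[\|\Theta_x\|^2]\leq\vartheta^2$. Then $\mc{x\mapsto\E[\Theta_x\phi(\pi_x)]}\leq c\vartheta\mc\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:rules}]
For \ref{it:sum}) compute both terms with error $\delta/2$; the second claim is clear. For \ref{it:comp}) compute $\psi(x)$ with error $\delta/(2\kappa)$, project the result onto $K$, and compute $\phi$ there with error $\delta/2$.

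For \ref{it:mean}) we may assume by scaling that $\vartheta=1$, $\mc\phi\leq1$, and $\delta\leq1$. Let $\phi_0=0$ and let $\phi_j$ be the approximation of $\phi$ with error $2^{-j}$. Let $J$ be minimal with $2^{-J}\leq\delta/2$. For each $j\in\{1,\ldots,J\}$ average $N_j=\lceil100\delta^{-2}4^{-j}2^{(J-j)/2}\rceil$ independent copies of $\Theta_x(\phi_j-\phi_{j-1})(\pi_x)$, and add these averages. The bias is at most $\delta/2$ and the variance is at most $\sum_j9\cdot4^{-j}/N_j\leq\delta^2/2$. The number of steps is $O(\sum_jN_j8^j)=O(\delta^{-3})$. This proves Lemma~\ref{l:rules}.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume Setting~\ref{s:upper}. Then for every $\eps\in(0,1)$ there is an algorithm which accesses $f$ and $g$ only through point evaluations and approximates $Y_0$ with $L^2$-error at most $\eps$ in at most $Cd^5\eps^{-222r}$ steps, where $C$ depends only on $r$ and $L$.
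\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the notation of Remark~\ref{r:cut}. Let $M\geq2$ be a number which will be chosen large in terms of $r,L$, and let $N=M^{12r}$. Constants $c$ depend only on $r,L$. Constants $C$ may also depend on $M$.

By Lemma~\ref{l:gram} the map $h\mapsto f(\cdot,\cdot,w_0+\mathcal Kh)$ is a contraction with constant $\frac12$ in the norm $\sup_{s,y}e^{cs}|h(s,y)|$ for a suitable $c$, and $\|w_0\|_\infty\leq c/\eps$. Let $h$ be its fixed point. Then $\|h\|_\infty\leq a$ for a number $a=c/\eps\geq1$, and Remark~\ref{r:cut} shows that $Y_0'=\mathcal I(h)$.

\medskip\noindent\emph{Step 1: Smoothing of $f$.}
For $\mu>0$ consider the Moreau envelope
\begin{equation}\label{eq:moreau}
f_\mu(s,y,z)=\min_{b\in\R^m}\big[f(s,y,z-\mu b)+\tfrac\mu2\|b\|^2\big].
\end{equation}
By convexity the minimizer is $\nabla_zf_\mu$, it has norm at most $L$, and it is $\mu^{-1}$-Lipschitz in $z$. Moreover, $|f_\mu-f|\leq L^2\mu/2$.

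We compute the minimizer by a standard gradient-free method; cf.\ \cite{NS}. Let $\varphi(b)=f(s,y,z-\mu b)/\mu$ and $\sigma>0$. The function $b\mapsto\E[\varphi(b+\sigma\zeta)]+\frac12\|b\|^2$ is $1$-strongly convex. Its minimizer $b^\sigma$ satisfies $\|b^\sigma\|\leq L$ and $\|b^\sigma-\nabla_zf_\mu\|^2\leq2L\sigma\sqrt m$. Its gradient has the unbiased estimator $b+\sigma^{-1}(\varphi(b+\sigma\zeta)-\varphi(b))\zeta$, whose second moment is at most $cm^2$ for $\|b\|\leq L$. Run projected stochastic gradient descent on this ball with step sizes $1/i$. The mean squared distances $e_i$ to $b^\sigma$ satisfy $e_{i+1}\leq(1-2/i)e_i+cm^2/i^2$, so $e_i\leq cm^2/i$. For error $\delta$ we take $\sigma=\delta^2/(8L\sqrt m)$. This, \eqref{eq:moreau}, and Lemma~\ref{l:rules} give the first two of the bounds
\begin{equation}\label{eq:base}
\mc{\nabla_zf_\mu}\leq cd,\qquad\mc{f_\mu|_{\{\|z\|\leq\rho\}}}\leq c(1+\rho+\mu d),\qquad\mc{w_0}\leq c\sqrt d/\eps.
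\end{equation}
The third follows from Gaussian integration by parts, Lemma~\ref{l:gram}, and Lemma~\ref{l:rules}~\ref{it:mean}).

\medskip\noindent\emph{Step 2: Splitting off a heat kernel.}
Let $Q_\tau=e^{\tau A}G_\tau e^{\tau A^T}$. By Lemma~\ref{l:gram} we can choose $\varsigma_\tau=\tau^{2r-1}/c\leq1$ such that $2\varsigma_\tau I\leq Q_\tau$. Let $R_\tau$ be the Cholesky factor of $Q_\tau-\varsigma_\tau I$ and let
\[
\widetilde P_\tau\phi(y)=\E[\phi(e^{\tau A}y+R_\tau\xi)],\qquad\Lambda_\tau=R_\tau^{-1}e^{\tau A}.
\]
Then $P_\tau=\widetilde P_\tau S_{\varsigma_\tau}$ and $\Lambda_\tau^T\Lambda_\tau\leq2G_\tau^{-1}$. Hence $\|\Lambda_\tau\|\leq c\tau^{1/2-r}$ and $\|\Lambda_\tau B\|\leq c\tau^{-1/2}$. Gaussian integration by parts and \eqref{eq:bessel} show that
\begin{equation}\label{eq:smooth}
\|B^T\nabla\widetilde P_\tau\phi(y)\|\leq c\tau^{-1/2}\|\phi\|_\infty,\qquad\|\nabla^2\widetilde P_\tau\phi(y)\|_F\leq c\tau^{1-2r}\|\phi\|_\infty.
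\end{equation}
If $\phi$ also has a bounded continuous gradient, then for all $b\in\R^m$ we have
\begin{equation}\label{eq:lift}
\begin{split}
\nabla\widetilde P_\tau\phi(y)&=e^{\tau A^T}\E\big[\nabla\phi(e^{\tau A}y+R_\tau\xi)\big],\\
\nabla^2\widetilde P_\tau\phi(y)Bb&=e^{\tau A^T}\E\big[\langle\xi,\Lambda_\tau Bb\rangle\,\nabla\phi(e^{\tau A}y+R_\tau\xi)\big].
\end{split}
\end{equation}
The weight in the last formula is a scalar whose variance is bounded independently of $d$.

\medskip\noindent\emph{Step 3: Deterministic approximations.}
Let $\eps_n(s)=aM^{-n}e^{M^4(1-s)}$. We construct functions $H_n\colon(0,1]\times[0,T]\times\R^d\to\R$, $n\geq0$, such that
\begin{equation}\label{eq:error}
|H_n(\eta,s,y)-S_\eta h(s,\cdot)(y)|\leq\eps_n(s).
\end{equation}
We start with $H_0=0$. Let $n\geq1$ and assume that $H_0,\ldots,H_{n-1}$ satisfy \eqref{eq:error}. Fix $\eta$ and $s$ and put $\mu=\eps_n(s)/M$. For $\ell\in\{1,\ldots,n-1\}$ we always write $j=n-\ell$, and we define
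\[
U_\ell=\int_0^{T-s}\1_{\{\tau\geq M^{-6j}\}}\,\widetilde P_\tau\big[(H_\ell-H_{\ell-1})(\varsigma_\tau,s+\tau,\cdot)\big]\,d\tau,\qquad w_\ell=B^T\nabla U_\ell.
\]
These functions also depend on $n$ and $s$. The function in square brackets is bounded by $2\eps_{\ell-1}(s)=2M^{j+2}\mu$. Without the indicators the sum over $\ell$ would telescope. Therefore \eqref{eq:smooth} and \eqref{eq:error} imply
\begin{equation}\label{eq:picard}
\Big\|\mathcal Kh(s,\cdot)-\sum_{\ell=1}^{n-1}w_\ell\Big\|_\infty\leq c\,\eps_{n-1}(s)\int_0^\infty\frac{e^{-M^4\tau}}{\sqrt\tau}\,d\tau+c\sum_{j\geq1}M^{-3j}M^{j+2}\mu\leq c\mu.
\end{equation}
They also imply for $w_\ell$ and its Jacobian $Dw_\ell$ that
\begin{equation}\label{eq:Dw}
\|w_\ell(y)\|\leq c\,\eps_{\ell-1}(0),\qquad\|Dw_\ell(y)\|_F\leq cM^{6j(2r-1)}M^{j+2}\mu\leq cN^jM^{-3j}\mu.
\end{equation}
Let $\eta_\ell=\eta N^{-2(n-\ell)}$ for $\ell\in\{1,\ldots,n\}$ and let $\bar w_\ell=S_{\eta_\ell}w_\ell$ for $\ell<n$. Define
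\begin{equation}\label{eq:F}
\begin{aligned}
F_1(\cdot,z)&=S_{\eta_1}\big[f_\mu(s,\cdot,z+w_0(s,\cdot))\big],&\qquad\Psi_\ell(y,z)&=F_\ell(y,z+\bar w_\ell(y)),\\
F_{\ell+1}(\cdot,z)&=S_{\eta_{\ell+1}-\eta_\ell}\Psi_\ell(\cdot,z),&H_n(\eta,s,y)&=F_n(y,0).
\end{aligned}
\end{equation}
In terms of a $d$-dimensional Brownian motion $\mathcal W$ started at $y$ this reads
\[
H_n(\eta,s,y)=\E\Big[f_\mu\Big(s,\mathcal W_\eta,\,w_0(s,\mathcal W_\eta)+\sum_{\ell=1}^{n-1}\bar w_\ell(\mathcal W_{\eta-\eta_\ell})\Big)\Big].
\]
Thus smaller corrections are frozen at earlier times. The Gaussian Poincar\'e inequality and \eqref{eq:Dw} show that
\[
\big(\E\big[\|w_\ell(\mathcal W_\eta)-\bar w_\ell(\mathcal W_{\eta-\eta_\ell})\|^2\big]\big)^{1/2}\leq c\sqrt{\eta_\ell}\,N^jM^{-3j}\mu\leq cM^{-3j}\mu.
\]
This, \eqref{eq:picard}, and Step~1 bound the left-hand side of \eqref{eq:error} by $c\mu=c\eps_n(s)/M$. So \eqref{eq:error} holds for all $n$ if $M$ is large enough.

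\medskip\noindent\emph{Step 4: The cost of the gradients.}
We claim that for a suitable $\Gamma=Cd^{3/2}/\eps$ and all $n\geq0$ we have
\begin{equation}\label{eq:cost}
\mc{(\eta,s,y)\mapsto\sqrt\eta\,\nabla_yH_n(\eta,s,y)}\leq\Gamma_n:=\Gamma N^{3n}.
\end{equation}
This is trivial for $n=0$. Let $n\geq1$, assume \eqref{eq:cost} for all smaller indices, and keep the notation of Step~3. All algorithms below take $\eta$ and $s$ as additional inputs, and all bounds are uniform in them.

For $\|b\|\leq L$ let $T_\ell(y,b)=D\bar w_\ell(y)^Tb$. The symmetry of the Hessian gives $T_\ell(\cdot,b)=S_{\eta_\ell}[\nabla^2U_\ell\,Bb]$. Note that $(\tau\varsigma_\tau)^{-1/2}\leq cN^j$ for $\tau\geq M^{-6j}$. We insert \eqref{eq:lift} into the definition of $U_\ell$ and apply Lemma~\ref{l:rules} with $\tau$ uniformly distributed. The induction hypothesis yields
\begin{equation}\label{eq:costw}
\mc{w_\ell}\leq cN^j\Gamma_\ell,\qquad\mc{\bar w_\ell}\leq cN^j\Gamma_\ell,\qquad\mc{T_\ell}\leq cN^j\Gamma_\ell.
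\end{equation}
We also need three Lipschitz bounds.
\begin{enumerate}[a)]
\item By \eqref{eq:Dw} the function $T_\ell$ is $cN^j\mu$-Lipschitz in $b$.
\item By \eqref{eq:F} and Step~1 we have $\|\nabla_zF_\ell\|\leq L$, and $\mu\nabla_zF_\ell$ is $1$-Lipschitz in $z$.
\item The function $F_\ell$ arises by applying the heat semigroup, for a time at least $\eta_\ell/2$, to a function which is $L$-Lipschitz in $z$. So \eqref{eq:bessel} shows that $\sqrt\eta\,\nabla_yF_\ell$ is $cN^j$-Lipschitz in $z$.
\end{enumerate}
Let $\rho_\ell=c\sum_{i\geq\ell}\eps_{i-1}(0)\leq C/\eps$ with $c$ from the first bound in \eqref{eq:Dw}. We consider $F_\ell$ for $\|z\|\leq\rho_\ell$ and $\Psi_\ell$ for $\|z\|\leq\rho_{\ell+1}$. This is consistent because $\|\bar w_\ell\|_\infty\leq\rho_\ell-\rho_{\ell+1}$. Let $\alpha_\ell$ and $\beta_\ell$ be the bounds which we obtain for $\mc{\sqrt\eta\,\nabla_yF_\ell}$ and $\mc{\mu\nabla_zF_\ell}$. The chain rule gives
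\begin{align*}
\nabla_z\Psi_\ell(y,z)&=(\nabla_zF_\ell)(y,z+\bar w_\ell(y)),\\
\nabla_y\Psi_\ell(y,z)&=(\nabla_yF_\ell)(y,z+\bar w_\ell(y))+T_\ell\big(y,\nabla_z\Psi_\ell(y,z)\big).
\end{align*}
The gradients of $F_{\ell+1}$ are Gaussian averages of these two functions. Hence Lemma~\ref{l:rules}, \eqref{eq:costw}, and a)--c) yield
\[
\beta_{\ell+1}\leq c(\beta_\ell+N^j\Gamma_\ell),\qquad\alpha_{\ell+1}\leq c(\alpha_\ell+N^j\beta_\ell+N^{2j}\Gamma_\ell).
\]
So $\gamma_\ell=\alpha_\ell+N^{n-\ell}\beta_\ell$ satisfies $\gamma_{\ell+1}\leq c(\gamma_\ell+N^{2j}\Gamma_\ell)$.

For $\nabla_yF_1$ we use the Gaussian weight $\eta_1^{-1/2}\xi$. Then \eqref{eq:base}, the bound $\mu\leq C/\eps$, and Lemma~\ref{l:rules} give $\gamma_1\leq N^{n-1}Cd^{3/2}/\eps$ with $C$ independent of $n$. We define $\Gamma$ with this $C$. If $M$ is so large that $N\geq3c$, then
\[
\alpha_n\leq\gamma_n\leq(cN)^{n-1}\Gamma+\sum_{j=1}^{n-1}(cN^2)^j\,\Gamma N^{3(n-j)}\leq\Gamma N^{3n}\Big(\frac12+\sum_{j\geq1}3^{-j}\Big)=\Gamma_n.
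\]
This proves \eqref{eq:cost}.

\medskip\noindent\emph{Step 5: Conclusion.}
Let $n$ be minimal with $\eps_n(0)\leq\eps$, so that $M^n\leq C\eps^{-2}$. With the functions $w_\ell$ belonging to this $n$ let $\widehat h=f(\cdot,\cdot,w_0+w_1+\cdots+w_{n-1})$. By \eqref{eq:cut} and \eqref{eq:picard} we have $|\mathcal I(\widehat h)-Y_0|\leq c\eps$. We add the $w_\ell$ in the order of increasing $\ell$. For large $M$, Lemma~\ref{l:rules}, \eqref{eq:base}, and \eqref{eq:costw} then show that
\[
\mc{\mathcal I(\widehat h)}\leq Cc^n\Gamma+\sum_{j=1}^{n-1}(cN)^j\Gamma_{n-j}\leq C\Gamma_n\leq Cd^{3/2}\eps^{-1-72r}.
\]
So $\mathcal I(\widehat h)$ can be approximated with error $\eps$ in $Cd^{9/2}\eps^{-6-216r}$ steps. Replacing $\eps$ by $\eps/c$ finishes the proof of Theorem~\ref{thm:upper}.
\end{proof}

\section{Upper bounds for nonlinearities of Euclidean type}

A Euclidean norm can be recovered from scalar random projections, since $\|v\|=\sqrt{\pi/2}\,\E[|\langle v,\zeta\rangle|]$. For such nonlinearities, which include the one in \cite{HN}, the gradient itself is never needed. We approximate its projections with the device which Pisier used to estimate the projection onto the first chaos \cite[Chapter~2]{Pisier}.

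\begin{proposition}\label{prop:ball}
Assume Setting~\ref{s:upper}, let $(A,B)$ be the system \eqref{eq:chain}, let $x_0=0$, and let $f(t,x,z)=\|\Pi z\|$ for a given matrix $\Pi\in\R^{m\times m}$ with $\|\Pi\|\leq1$. Then $Y_0$ can be approximated with $L^2$-error at most $\eps\in(0,1)$ in $c(e^r/\eps)^c$ steps. If $g$ is $1$-Lipschitz, then $c(d/\eps)^c$ steps suffice. Here $c$ is an absolute constant.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
In this proof all constants $c$ are absolute. We use the notation of Remark~\ref{r:cut} and put $\lambda=2+r+\ln(1/\eps)$.

Let $h_0=0$ and $h_{i+1}=\|\Pi(w_0+\mathcal Kh_i)\|$. These functions correspond to the Picard iterates $Z^0=0$, $Z^{i+1}_s=(w_0+\mathcal Kh_i)(s,X_s)$. For every $n\in\N$, It\^o's formula and Young's inequality give
\[
\E\int_0^Te^{ns}\|Z'_s-Z^{i+1}_s\|^2ds\leq\frac1n\,\E\int_0^Te^{ns}\|Z'_s-Z^i_s\|^2ds.
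\]
Hence $|Y_0'-\mathcal I(h_n)|^2\leq c(e/n)^n$. We fix $n\leq c\lambda/\ln\lambda$ with $(e/n)^n\leq\eps^2$. Then $\lambda^n\leq e^{c\lambda}$.

Expansion in Legendre polynomials shows that $|\varphi(0)|^2\leq r^2\tau^{-1}\int_0^\tau|\varphi|^2ds$ for polynomials $\varphi$ of degree less than $r$. Since $A^r=0$, this means $\tau BB^T\leq r^2G_\tau$. Let $R$ be the Cholesky factor of $G_\tau$. Then $\Theta=r^{-1}\sqrt\tau\,R^{-1}B\Pi^T$ satisfies $\|\Theta\|\leq1$. For bounded measurable $\phi$, $x\in\R^d$, $\rho\in[-1,1]$, $v\in\R^m$ let
\[
\psi_\rho(v)=\E\Big[\phi\Big(e^{\tau A}\big(x+R\big[\rho\Theta v+(I-\rho^2\Theta\Theta^T)^{1/2}\xi\big]\big)\Big)\Big].
\]
Let $\psi_1=\sum_{i\geq0}\psi^{(i)}$ be the Hermite chaos decomposition. Mehler's formula gives $\psi_\rho=\sum_i\rho^i\psi^{(i)}$, and Gaussian integration by parts gives
\[
r\tau^{-1/2}\psi^{(1)}(v)=\langle\Pi B^T\nabla P_\tau\phi(x),v\rangle.
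\]
Let $q\in\N$, let $\theta$ and $l$ be independent and uniform on $[0,2\pi]$ and $\{1,\ldots,q\}$, and let $\kappa=4ql\sin(l\theta)$. Every trigonometric polynomial $\varphi$ of degree at most $q$ satisfies $\E[\kappa\varphi(\theta)]=2\varphi'(0)$. So $\E[\kappa(\frac12\sin\theta)^i]$ equals $\1_{\{i=1\}}$ for $0\leq i\leq q$, and its modulus is at most $4q^22^{-q}$ for $i>q$. By orthogonality of the chaoses, $\mathcal J_\tau\phi(x,v)=r\tau^{-1/2}\E[\kappa\,\psi_{(\sin\theta)/2}(v)]$ therefore satisfies
\begin{equation}\label{eq:pisier}
\big\|\mathcal J_\tau\phi(x,\zeta)-\langle\Pi B^T\nabla P_\tau\phi(x),\zeta\rangle\big\|_{L^2}\leq4q^22^{-q}\,r\tau^{-1/2}\|\phi\|_\infty.
\end{equation}
Define $\widehat h_0=0$ and
\[
\widehat h_{i+1}(s,x)=\sqrt{\tfrac\pi2}\;\E\Big[\Big|\mathcal J_{1-s}g(x,\zeta)+\int_0^{T-s}\mathcal J_\tau\big[\widehat h_i(s+\tau,\cdot)\big](x,\zeta)\,d\tau\Big|\Big].
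\]
The bound $\|B^T\nabla P_\tau\phi\|_\infty\leq r\tau^{-1/2}\|\phi\|_\infty$ and \eqref{eq:pisier} imply $\|h_i\|_\infty\leq(cr)^i/\eps$ and
\[
\|\widehat h_{i+1}-h_{i+1}\|_\infty\leq cr\|\widehat h_i-h_i\|_\infty+crq^22^{-q}(\eps^{-1}+\|h_i\|_\infty).
\]
Thus $\|\widehat h_n-h_n\|_\infty\leq e^{c\lambda}q^22^{-q}\leq\eps$ for a suitable $q\leq c\lambda$. Next apply Lemma~\ref{l:rules}, drawing $\tau$ from the density $1/(2\sqrt\tau)$ on $(0,1)$. This gives $\mc{\widehat h_{i+1}}\leq crq^2(\eps^{-1}+\mc{\widehat h_i})$ and hence $\mc{\mathcal I(\widehat h_n)}\leq(c\lambda^3)^n/\eps\leq e^{c\lambda}$. Since $|\mathcal I(\widehat h_n)-Y_0|\leq c\eps$, the first claim follows.

Finally let $g$ be $1$-Lipschitz. We have $\E[\|X_1^{(j)}\|^2]\leq m/((j-1)!)^2$. By the linearization in Remark~\ref{r:cut}, setting the arguments $x^{(j)}$, $j>r'$, of $g$ to zero changes $Y_0$ by at most $c\sqrt m/r'!$. So we may replace $r$ by some $r'\leq c(1+\ln(d/\eps))$, and the second claim follows from the first.
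\end{proof}

\section{Lower bounds for all algorithms for the cube}

We hide one sign at the root of a random tree of depth $n$ and store only the leaves in $g$. The sign of a node determines the $\ell^1$-norm of a hidden unit vector, which in turn biases the signs of its children. Recovering the root from the leaves requires many queries. The HJB equation, however, recovers it level by level in $n$ consecutive time windows. The integrators make this possible: the $j$-th integrator at time $1$ depends on the noise at time $t$ only through the factor $(1-t)^{j-1}/(j-1)!$, so suitable multiples of it are almost frozen after a prescribed time.

\begin{setting}\label{s:tree}
Let $n\in\N$, let $k\geq32$ be even, and let $\Sigma=\{-1,1\}^k$. For $b\in\{-1,1\}$ let $\nu_b$ be the law of a vector $z\in\R^k$ for which the pairs $\sqrt k(z_{2i-1},z_{2i})$ are independent and uniformly distributed on
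\[
\{-1,1\}^2\quad\text{if }b=1,\qquad\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}\quad\text{if }b=-1.
\]
Let $\mathcal D_b$ be the law of the following random function $\Phi\colon\Sigma\to\{-1,1\}$: draw $z$ from $\nu_b$ and, given $z$, let the values $\Phi(\omega)$ be independent with means $\frac12\sin\langle z,\omega\rangle$. The random tree with root $b$ consists of signs $\fb(v)$, $v\in\bigcup_{j=0}^n\Sigma^j$. We set $\fb(\emptyset)=b$. Given the levels up to $j-1$, the functions $\fb(v,\cdot)$, $v\in\Sigma^{j-1}$, are independent with laws $\mathcal D_{\fb(v)}$.
\end{setting}

The proof of the next lemma combines Lindeberg's replacement method with a simulation argument of the kind used for composition theorems in query complexity; cf.\ \cite{GLSS}.

\begin{lemma}\label{l:query}
Assume Setting~\ref{s:tree}. Consider a randomized adaptive procedure which, for every assignment of signs to $\Sigma^n$, reads at most $Q$ of them in expectation. Assume for both $b\in\{-1,1\}$ that on the random tree with root $b$ it returns $b$ with probability at least $3/4$. Then $Q\geq\frac12(k^{1/5}/12)^n$.
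\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:query}]
Let $N=\lfloor k^{1/5}\rfloor$, so that $2N\leq\sqrt k$. Fix at most $N$ distinct points $\omega_l\in\Sigma$ and signs $\kappa_l$. The $\mathcal D_b$-probability that $\Phi(\omega_l)=\kappa_l$ for all $l$ is $\int\Psi\,d\nu_b$, where
\[
\Psi(z)=\prod_l\big(\tfrac12+\tfrac{\kappa_l}4\sin\langle z,\omega_l\rangle\big).
\]
Let $v\in\R^k$ be a possible value of one pair, extended by zeros, so that $\sum_i|v_i|\leq2/\sqrt k$. Every factor of $\Psi$ is at least $1/4$. Hence the Leibniz rule gives $|\partial_v^i\Psi|\leq(2N/\sqrt k)^i\Psi$ for all $i\in\N$. In particular, $\Psi$ varies at most by the factor $e$ on each segment from $z$ to $z+v$.

The two laws of a pair have the same moments up to order three. By Taylor's formula the two corresponding means of $\Psi(z+v)$ differ by at most $\frac{2e}{24}(2N/\sqrt k)^4\Psi(z)$. This is at most $10N^4/k^2$ times either mean. Replacing the $k/2$ pairs one at a time gives
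\[
\Big|\ln\int\Psi\,d\nu_1-\ln\int\Psi\,d\nu_{-1}\Big|\leq5N^4/k.
\]
Given some values of $\Phi$, let $p_b$ be the conditional $\mathcal D_b$-probability that the value at a new point is $1$. If fewer than $N$ values are given, then the last display implies $|p_1-p_{-1}|\leq10N^4/k$.

Now suppose that a procedure reads at most $Q_j$ signs of level $j$ in expectation, for every assignment. We simulate it with access to level $j-1$ only. Repeated queries are answered from memory. For a new query to a child of a node $v$ we compute $p_{\pm1}$ from the previous answers below $v$, draw a uniform $U\in[0,1]$, and answer $1$ if and only if $U\leq p_{\fb(v)}$. This reproduces the law of the answers exactly.

The sign $\fb(v)$ has to be read only if $U$ lies between $p_{-1}$ and $p_1$, and at most once. For each of the first $N$ new queries below $v$ this has conditional probability at most $10N^4/k$. The expected number of nodes which receive more than $N$ queries is at most $Q_j/N$. So for every assignment to level $j-1$ the simulation reads in expectation at most $(10N^4/k+1/N)Q_j\leq12k^{-1/5}Q_j$ signs.

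After $n$ such reductions we have a procedure with unchanged success probabilities which reads the root with some probability $\pi\leq(12k^{-1/5})^nQ$. Until it does so, its behavior does not depend on $b$. The two success probabilities therefore add up to at most $1+\pi$. Hence $\pi\geq1/2$, which proves Lemma~\ref{l:query}.
\end{proof}

\begin{setting}\label{s:lower}
Assume Setting~\ref{s:tree}, let $r\in\N$, $m=nk$, and let $f(z)=m^{-1/2}\|z\|_1$ for $z\in\R^m$, where $\|z\|_1=\sum_i|z_i|$. Let $q_1,\ldots,q_n\in\{1,3,\ldots,2r-1\}$ and $0<\beta_0<\cdots<\beta_n$ be independent of $k$ and satisfy for all $j\in\{1,\ldots,n\}$ that
\begin{equation}\label{eq:param}
q_j(\beta_j-\beta_{j-1})=4,\qquad q_j\beta_{j-1}\geq2,\qquad\beta_1+\cdots+\beta_n\leq\tfrac14.
\end{equation}
Let $W=(W^1,\ldots,W^n)$ be a standard Brownian motion in $(\R^k)^n$, independent of the tree, with augmented filtration $(\mathcal F_t)$. Let $t_j=1-k^{-\beta_j}$ for $0\leq j\leq n$. For $1\leq j\leq n$ let
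\[
\tau_j=k^{-\beta_{j-1}-1/q_j},\qquad\sigma_j(t)=\sqrt{q_j}\,\tau_j^{-q_j/2}(1-t)^{(q_j-1)/2},\qquad\Xi^j_t=\int_0^t\sigma_j(s)\,dW^j_s.
\]
For $y\in\R^k$ let $\omega(y)=(\operatorname{sgn}\sin y_i)_{i\leq k}\in\Sigma$, where $\operatorname{sgn}0=1$. For $0\leq s\leq t\leq1$ and bounded $\mathcal F_t$-measurable $F$ let $\cE_{s,t}[F]$ be the value at time $s$ of the BSDE on $[s,t]$ with driver $f$ and terminal value $F$.
\end{setting}

From now on constants $c$ may depend on $n,r,(q_j),(\beta_j)$ but not on $k$. The tree is held fixed whenever $\cE$ is applied. Since $\int_t^1\sigma_j^2\,ds=((1-t)/\tau_j)^{q_j}$, we have
\begin{equation}\label{eq:var}
\int_{t_{j-1}}^1\sigma_j^2\,ds=k\qquad\text{and}\qquad\int_{t_j}^1\sigma_j^2\,ds=k^{-3}.
\end{equation}

We use the following standard properties of $\cE$; see \cite[Sections~2--4]{EPQ}. It is the essential supremum of the conditional expectations under the measures in \eqref{eq:value} with $*=\square$. So it is monotone and positively homogeneous, commutes with adding constants, and leaves $\mathcal F_s$-measurable variables unchanged. Moreover, $\cE_{s,t}\cE_{t,t'}=\cE_{s,t'}$. If $F$ is a function of an $\mathcal F_s$-measurable parameter and of the increments of $W$ after time $s$, then $\cE_{s,t}[F]$ is obtained by solving with a frozen parameter and substituting.

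\begin{lemma}\label{l:E}
Assume Setting~\ref{s:lower} and let $F,F'$ be bounded and $\mathcal F_t$-measurable. Then
\begin{equation}\label{eq:E1}
|\cE_{s,t}[F]-\cE_{s,t}[F']|\leq e\,\big(\E\big[|F-F'|^{3/2}\,\big|\,\mathcal F_s\big]\big)^{2/3}.
\end{equation}
If $F=\E[F]+\int_s^t\langle Z^0_v,dW_v\rangle$ depends only on the increments of $W$ on $[s,t]$ and $|F|\leq1$, then
\begin{equation}\label{eq:E2}
|\cE_{s,t}[F]-\E[F]|\leq\sqrt{6(t-s)},\qquad\Big|\cE_{s,t}[F]-\E[F]-\E\int_s^tf(Z^0_v)\,dv\Big|\leq\sqrt6\,(t-s).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:E}]
The Girsanov densities have conditional third moments at most $e^3$, so H\"older's inequality gives \eqref{eq:E1}. For \eqref{eq:E2} let $(Y,Z)$ solve the BSDE. Then $|Y|\leq1$, and It\^o's formula gives
\[
\E\int_s^t\|Z\|^2dv\leq1+2\,\E\int_s^t\|Z\|\,dv\leq3+\frac12\,\E\int_s^t\|Z\|^2dv.
\]
So $\E\int_s^t\|Z\|^2dv\leq6$. The first bound follows from $Y_s=\E[F]+\E\int_s^tf(Z)\,dv$. Next,
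\[
\int_s^t\langle Z-Z^0,dW\rangle=\int_s^tf(Z)\,dv-\E\int_s^tf(Z)\,dv.
\]
Hence $\E\int_s^t\|Z-Z^0\|^2dv\leq6(t-s)$. Since $f$ is $1$-Lipschitz, the second bound follows.
\end{proof}

The next lemma shows that one time window decodes one level of the tree.

\begin{lemma}\label{l:window}
Assume Setting~\ref{s:lower}, let $j\in\{1,\ldots,n\}$, and for $\Phi\colon\Sigma\to\{-1,1\}$, $y\in\R^k$ let
\[
\cV_j(\Phi,y)=\cE_{t_{j-1},t_j}\big[\Phi\big(\omega(y+\Xi^j_{t_j}-\Xi^j_{t_{j-1}})\big)\big].
\]
Then for all sufficiently large $k$ there are numbers $e_j\in\R$ and $a_j\in[\sqrt{\tau_j}/c,1]$ such that for all $b\in\{-1,1\}$, $y\in\R^k$ and for $\Phi$ with law $\mathcal D_b$ we have
\begin{equation}\label{eq:window}
\|\cV_j(\Phi,y)-e_j-a_jb\|_{L^2}\leq ck^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:window}]
Let $\overline\cV(\Phi)$ be the mean of the periodic function $\cV_j(\Phi,\cdot)$ over the torus $\mathbb T=(\R/2\pi\mathbb Z)^k$.

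\medskip\noindent\emph{Step 1: The starting point is forgotten.}
Let $t'=t_{j-1}+k^{-1/2}(1-t_{j-1})$, which is less than $t_j$ for large $k$. Then $\cV_j(\Phi,y)=\cE_{t_{j-1},t'}[\varphi(y+\Xi^j_{t'}-\Xi^j_{t_{j-1}})]$ for a periodic function $\varphi$ with $|\varphi|\leq1$. By \eqref{eq:E2}, replacing $\cE_{t_{j-1},t'}$ by the linear expectation causes an error of at most $ck^{-1/4}$. The coordinates of the increment have variance $k(1-(1-k^{-1/2})^{q_j})\geq\sqrt k$. So its law on $\mathbb T$ is within $cke^{-\sqrt k/2}$ of the uniform law in total variation. Consequently $|\cV_j(\Phi,y)-\overline\cV(\Phi)|\leq ck^{-1/4}$ for all $\Phi$ and $y$.

\medskip\noindent\emph{Step 2: Concentration.}
Each level set of $\omega$ has normalized measure $2^{-k}$ in $\mathbb T$. By \eqref{eq:E1} and Jensen's inequality, changing one value of $\Phi$ changes $\overline\cV(\Phi)$ by at most $2e\,2^{-2k/3}$. The Efron--Stein inequality thus bounds the conditional variance of $\overline\cV(\Phi)$ given $z$ by $c2^{-k/3}$.

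Next, $\overline\cV(\Phi)$ is unchanged if the arguments of $\Phi$ are permuted, by the symmetry of $f$ and of the law of $W$. It is also unchanged if the sign of the $i$-th argument is reversed, since this amounts to shifting $y_i$ by $\pi$. Any two points in the support of $\nu_b$ differ by a signed permutation. So $\E[\overline\cV(\Phi)\,|\,z]$ depends only on $b$, and we write it as $e_j+a_jb$. Then $|a_j|\leq1$, and \eqref{eq:window} follows from Step~1 and the variance bound.

\medskip\noindent\emph{Step 3: The lower bound for $a_j$.}
Let $\phi=\Phi\circ\omega$, let $y$ be uniform on $\mathbb T$ and independent of $(z,\Phi)$, and let
\[
J^b_k(s)=k^{-1/2}\,\E\big[\|\nabla S_s\phi(y)\|_1\big].
\]
We apply the second bound in \eqref{eq:E2} and average over $y$ and $\Phi$. The linear term has mean zero. The only nonzero block of $Z^0_t$ is $\sigma_j(t)\nabla S_{s}\phi(y+\Xi^j_t-\Xi^j_{t_{j-1}})$ with $s=((1-t)/\tau_j)^{q_j}-k^{-3}$. Substituting $s$ for $t$ gives
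\begin{equation}\label{eq:expand}
e_j+a_jb=\sqrt{\frac{\tau_j}{nq_j}}\int_0^{k-k^{-3}}(s+k^{-3})^{\frac1{2q_j}-\frac12}J^b_k(s)\,ds+O(k^{-\beta_{j-1}}).
\end{equation}
By \eqref{eq:param} the remainder is $O(k^{-1/(2q_j)}\sqrt{\tau_j})$. Parseval's identity shows that the norm of $\nabla S_s$ on $L^2(\mathbb T)$ is at most $\sup_{l\geq1}\sqrt l\,e^{-ls/2}\leq s^{-1/2}e^{-s/4}$. So the integrand in \eqref{eq:expand} is dominated by the integrable function $s^{1/(2q_j)-1}e^{-s/4}$.

Fix $s>0$ and let $\psi=\frac12\sin\langle z,\omega(\cdot)\rangle$. Given $z$, the values of $\phi-\psi$ on the level sets of $\omega$ are independent and centered, with variances at most one. A normal vector with any mean and covariance $\frac s2I$ lies in a given level set with probability at most $\kappa^k$, where $\kappa<1$ depends only on $s$. Hence $\E[|S_{s/2}(\phi-\psi)(y)|^2]\leq\kappa^k$. Since $\nabla S_{s/2}$ is bounded on $L^2(\mathbb T)$ uniformly in $k$, replacing $\phi$ by $\psi$ changes $J_k^b(s)$ by $o(1)$ as $k\to\infty$.

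Let $\chi=S_s(\operatorname{sgn}\circ\sin)$ in one dimension. Then $S_s\psi(y)=\frac12\operatorname{Im}\prod_i(\cos z_i+\mathrm i\chi(y_i)\sin z_i)$, and therefore
\[
\partial_lS_s\psi(y)=\tfrac12\,\chi'(y_l)\sin(z_l)\operatorname{Re}\prod_{i\neq l}\big(\cos z_i+\mathrm i\chi(y_i)\sin z_i\big).
\]
Fix $z$. The last product is independent of $y_l$ and has modulus at most one. It equals
\[
\exp\Big(\mathrm i\sum_{i}z_i\chi(y_i)-\tfrac12\sum_iz_i^2\big(1-\chi(y_i)^2\big)+O(k^{-1/2})\Big).
\]
The variables $\chi(y_i)$ are i.i.d., bounded, and symmetric, with some variance $\varrho$. Moreover, $\|z\|=1$ and all nonzero $|z_i|$ are equal. By the central limit theorem and the law of large numbers the product converges in law to $\exp(\mathrm i\sqrt\varrho\,\xi_1-\frac{1-\varrho}2)$, uniformly in $l$ and $z$. Finally, $k^{-1/2}\|z\|_1$ equals $1$ for $b=1$ and $2^{-1/2}$ for $b=-1$. Hence $J^1_k(s)\to J(s)$ and $J^{-1}_k(s)\to2^{-1/2}J(s)$, where
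\[
J(s)=\tfrac12\,\E[|\chi'(y_1)|]\;e^{-(1-\varrho)/2}\,\E[|\cos(\sqrt\varrho\,\xi_1)|]>0.
\]
Dominated convergence in \eqref{eq:expand} now gives
\[
\lim_{k\to\infty}\frac{a_j}{\sqrt{\tau_j}}=\frac{1-2^{-1/2}}{2\sqrt{nq_j}}\int_0^\infty s^{\frac1{2q_j}-\frac12}J(s)\,ds>0.
\]
This proves Lemma~\ref{l:window}.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume Setting~\ref{s:lower} and use the notation of Theorem~\ref{thm:intro}. Then the following holds for all sufficiently large even $k$. Every randomized algorithm which approximates $V^\square_{m,r}$ on $\mathcal B_{mr}$ with $L^2$-error at most $k^{-1/4}$ uses, for some input $g$, at least $\frac12(k^{1/5}/12)^n$ evaluations of $g$ in expectation. If $q_j\beta_{j-1}=2$ for all $j$, then the same bound holds on $\mathcal L_{mr}$ for $L^2$-error at most $k^{-4}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v_j=(\omega(\Xi^1_{t_1}),\ldots,\omega(\Xi^j_{t_j}))\in\Sigma^j$ and $V_j=\cE_{0,t_j}[\fb(v_j)]$. Each $V_j$ is a function of the tree, and $V_0=b$. We have
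\[
\cE_{t_{j-1},t_j}[\fb(v_j)]=\cV_j\big(\fb(v_{j-1},\cdot),\Xi^j_{t_{j-1}}\big).
\]
Condition on $W$ and on the levels up to $j-1$. Lemma~\ref{l:window} then shows that this random variable has $L^2$-distance at most $ck^{-1/4}$ from $e_j+a_j\fb(v_{j-1})$. We apply $\cE_{0,t_{j-1}}$ and use \eqref{eq:E1} and $a_j>0$ to get $\|V_j-e_j-a_jV_{j-1}\|_{L^2}\leq ck^{-1/4}$. By induction there is a number $e_*$, independent of $b$, such that
\begin{equation}\label{eq:decode}
\|V_n-e_*-a_*b\|_{L^2}\leq ck^{-1/4},\qquad\text{where}\quad a_*=\prod_{j=1}^na_j\geq\frac1c\prod_{j=1}^nk^{-\beta_j/2}\geq\frac{k^{-1/8}}c.
\end{equation}

Next we realize $\fb(v_n)$ approximately as a terminal reward. The uncontrolled chain satisfies $X^{(i)}_1=\frac1{(i-1)!}\int_0^1(1-t)^{i-1}dW_t$. Taking $i=(q_j+1)/2\leq r$ shows that $\Xi_1^j=y^j(X_1)$ for a linear map $y^j\colon\R^{mr}\to\R^k$ of norm at most $c\tau_j^{-q_j/2}$. Define
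\[
g(x)=\fb\big(\omega(y^1(x)),\ldots,\omega(y^n(x))\big)\cdot\min\Big\{1,\;k^{3/2}\min_{i,j}|\sin y^j_i(x)|\Big\}.
\]
Then $g\in\mathcal B_{mr}$, and one evaluation of $g$ requires only one sign of level $n$.

By \eqref{eq:var} each coordinate of $\Xi^j_{t_j}$ and of $\Xi^j_1$ has a density modulo $2\pi$ which is bounded by $c$. The increment $\Xi^j_1-\Xi^j_{t_j}$ is independent of $\Xi^j_{t_j}$, and its coordinates have standard deviation $k^{-3/2}$. For one coordinate, consider the event that its sine has different signs at times $t_j$ and $1$ or has modulus below $k^{-3/2}$ at time $1$. This event has probability at most $ck^{-3/2}$. A union bound shows for every tree that $g(X_1)\neq\fb(v_n)$ with probability at most $ck^{-1/2}$. Hence \eqref{eq:E1} gives $|V^\square_{m,r}(g)-V_n|\leq ck^{-1/3}$.

Let $\mathcal A$ be the output of an algorithm with $L^2$-error at most $k^{-1/4}$ on the random input $g$. By \eqref{eq:decode} we have $\|\mathcal A-e_*-a_*b\|_{L^2}\leq ck^{-1/4}$. Chebyshev's inequality shows that $\mathcal A-e_*$ has sign $b$ with probability at least $1-ck^{-1/4}$, which exceeds $3/4$ for large $k$. Lemma~\ref{l:query} proves the first claim.

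Finally assume that $q_j\beta_{j-1}=2$ for all $j$, so that $\tau_j^{-q_j/2}=k^{3/2}$. The second factor of $g$ vanishes wherever the first one can jump. So $g$ is $ck^3$-Lipschitz and $g/(ck^3)\in\mathcal L_{mr}$. By positive homogeneity, an approximation for this input with error $k^{-4}$ yields an approximation of $V^\square_{m,r}(g)$ with error $c/k\leq k^{-1/4}$. The previous paragraph applies again, and Theorem~\ref{thm:lower} is proved.
\end{proof}

It remains to count how many time windows fit into a chain of length $r$.

\begin{corollary}\label{cor:lower}
In the notation of Theorem~\ref{thm:intro}, for all $n,r\in\N$ we have
\begin{enumerate}[i)]
\item $p^\square_{\mathcal B}(r)\geq4n/25\geq n/7$ if $r\geq17n^2$, and
\item $p^\square_{\mathcal L}(r)\geq n/25$ if $r\geq3^{n+3}$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
In the first case let $q_j=2r-1$ and $\beta_j=4(j+1)/(2r-1)$. Then $q_j\beta_{j-1}=4j$ and $\sum_{j=1}^n\beta_j=2n(n+3)/(2r-1)\leq8/33$, so \eqref{eq:param} holds. For $m=nk$ and $\eps=k^{-1/4}$ we have $m/\eps=nk^{5/4}$, while Theorem~\ref{thm:lower} gives $\comp^\square_{\mathcal B}(m,r,\eps)\geq k^{n/5}/c$.

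In the second case let $q_j=3^{n+4-j}\leq2r-1$ and $\beta_j=6\cdot3^{j-n-4}$. Then $q_j\beta_j=6$, $q_j\beta_{j-1}=2$, and $\sum_{j=1}^n\beta_j\leq1/9$, so \eqref{eq:param} holds again. For $m=nk$ and $\eps=k^{-4}$ we have $m/\eps=nk^5$, while Theorem~\ref{thm:lower} gives $\comp^\square_{\mathcal L}(m,r,\eps)\geq k^{n/5}/c$.

Letting $k\to\infty$ in both cases proves Corollary~\ref{cor:lower}.
\end{proof}

\end{document}
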